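# An Iterated Logarithm Is the Price of a Static Grid in Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2021) attain the Lai–Robbins bound without knowing the horizon $T$, using a static grid of $O(\log\log T\cdot\mathrm{ilog}^\alpha T)$ batches. We ask whether an iterated-logarithm factor of this kind is ever necessary. For logarithmic regret it is not: any $\omega(\log\log T)$ budget of static batches can preserve the leading constant of any sequential algorithm. For bounded regret it is. Preserving bounded regret in every model class takes $\Theta(\log\log T\cdot\log^*T)$ static batches, against $\Theta(\log\log T)$ adaptive ones. We also determine the trade-off with its leading constant. If the regret may grow to $O(r(T))$ for a slowly diverging $r$, the number of static batches needed is $(1+o(1))\log\log T\cdot\log^*T/\log r(T)$.

## 1 Introduction

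In a batched bandit problem, outcomes are seen only at the ends of batches (Perchet et al., 2016). In a clinical trial these are the interim analyses. Their dates are often fixed before the first patient is enrolled, and before the length of the trial is known.

Formally, there are $K$ arms. A pull of arm $i$ returns an independent observation with law $\nu_i$ on an arbitrary measurable space. The observation includes a reward with finite mean $\mu_i$. We call $\nu=(\nu_1,\dots,\nu_K)$ an *instance*. With $\Delta_i=\max_a\mu_a-\mu_i$, the regret of pulling $A_1,A_2,\dots$ is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\Delta_{A_t}\Big].$$
A *grid* is a sequence $0=t_0<t_1<\cdots$. The pulls in batch $j$, which is $(t_{j-1},t_j]$, depend only on a random seed and the observations up to time $t_{j-1}$. The grid is *static* if it is a fixed sequence, and *adaptive* if $t_j$ is chosen at time $t_{j-1}$. An algorithm is *anytime* if it does not use $T$.

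For exponential families, the anytime algorithm BABA of Jin et al. (2021) attains the optimal constant of Lai & Robbins (1985) on a static grid. Its epochs grow like $t\mapsto t^{1+1/(1+\mathrm{ilog}^\alpha t)}$, where $\mathrm{ilog}^\alpha$ is the $\alpha$-fold logarithm. This is slightly slower than squaring. Their lower bound shows that some slowdown is needed, but it singles out no rate, so the iterated logarithm looks like an arbitrary choice. We ask:

*Is there a regret guarantee that forces a static grid to slow down by an iterated logarithm?*

Instance-dependent guarantees come in two main kinds. One is logarithmic regret with a sharp constant. The other is bounded regret, which is possible in many structured models (Bubeck et al., 2013; Lattimore & Munos, 2014). This suggests a more precise question:

*How sparse can a static grid be if it must preserve both kinds of guarantee, whatever the model and the algorithm?*

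The answer is a grid of BABA's shape with $\log^*$ in place of $\mathrm{ilog}^\alpha$.

**Contributions.**

- **(Upper Bound)** We give a black-box algorithm, SWAB, that runs on a static grid of $O(\log\log T\cdot\log^*T)$ batches. It preserves the coefficient of $\log T$ in the regret of any base algorithm. If the base algorithm is anytime and the best arm is unique, it also preserves bounded regret.
- **(Lower Bound)** We construct a two-armed class with bounded sequential regret on which bounded regret requires $\Omega(\log\log T\cdot\log^*T)$ static batches, even when $T$ is known. Adaptive grids need only $\Theta(\log\log T)$.
- **(Trade-off)** For slowly diverging regret, the two bounds agree in the leading constant. For example, $b\log_2\log T$ static batches, with $b\ge1$, turn bounded regret into $O(2^{(\log^*T)/b})$. The coefficient $1/b$ cannot be lowered.

## 2 Preliminaries

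### 2.1 Previous Results

**Batched bandits.** For minimax regret up to logarithmic factors, $\Theta(\log\log T)$ batches are necessary and sufficient on both static and adaptive grids (Perchet et al., 2016; Gao et al., 2019). With known $T$, Ren et al. (2024) attain the optimal constant in linear bandits with three batches in expectation. Without $T$, Kalkanlı & Özgür (2021) obtain $O(\log T)$ regret with $O(\log\log T)$ expected adaptive batches. Jin et al. (2021, Theorem 4) prove that for every constant $c$, no anytime algorithm is asymptotically optimal with $c\log\log T$ static batches. Qiao & Wu (2026) study grids imposed by an adversary. We know of no earlier lower bound on the number of batches that separates static from adaptive grids for bounded regret.

**Reductions.** The doubling tricks of Besson & Kaufmann (2018) make a fixed-horizon algorithm anytime, with a guarantee that loses a factor of at least 4 on logarithmic regret. Joulani et al. (2013) handle delays by running a base algorithm on stored observations. We use this device throughout.

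**Other borrowed ideas.** The pattern of pilot, targeted exploration and fallback appears in Lattimore & Szepesvári (2017), Jin et al. (2021) and Dong & Ma (2022). Ramdas (2026) extracts tests from optimal policies and amplifies them on fresh blocks of growing length. The median of means goes back to Nemirovsky & Yudin (1983). Sample sizes that grow like a tower are used in batched pure exploration by Agarwal et al. (2017).

### 2.2 Notations

Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(v+1)=2^{\mathrm{tow}(v)}$, and $\log^*x=\min\{v:\mathrm{tow}(v)\ge x\}$. Other logarithms are natural unless a base is shown. Let $B(T)$ be the number of batches begun by time $T$. The smallest positive gap is $\Delta_{\min}$ and the largest is $\Delta_{\max}$. We ignore the trivial case where all arms are optimal.

A *base algorithm* $\pi=(\pi_h)_{h\ge1}$ consists of a sequential algorithm for each horizon $h$. It is anytime if the $\pi_h$ are truncations of one algorithm. On a fixed instance, write
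$$\rho(h)=R_h(\pi_h),\qquad c(\pi,\nu)=\limsup_{h\to\infty}\frac{\rho(h)}{\log h}.$$
Constants in asymptotic notation may depend on the instance, the algorithm and the grid.

A *rate* is a function $r(T)=\phi(\log^*T)$ with $\phi(1)=2$ and $\phi(s)\le\phi(s+1)\le2\phi(s)$. Thus $2\le r(T)\le2^{\log^*T}$. Bounded regret corresponds to $r\equiv2$.

## 3 The Proposed Algorithm

### 3.1 Overview

Call a static grid *regular* if $2t_j\le t_{j+1}\le t_j^2$ for all $j\ge1$ and $B(T)=O((\log\log T)^2)$. Put $s_j=\log^*t_j$, and define the *stretch* of the grid by
$$\sigma_j=\frac{\log t_{j+s_j}}{\log t_j},\qquad \sigma(T)=\max_{j\le B(T)}\sigma_j .$$
The stretch measures how far time advances during $\log^*$ consecutive batches.

SWAB (Static-grid Witness Algorithm for Bandits) runs $\pi$ only in simulation. A *tape* for arm $i$ is an i.i.d. sequence with law $\nu_i$. Revealing a new entry costs one pull of arm $i$, and rereading an entry is free. For the analysis, all tapes and seeds are drawn independently in advance. Every simulation is then defined whether or not it is carried out.

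Batch $j$ has a *leader* $a_j$, which receives every pull not requested by a subroutine. The parameters are
$$H_j=\lfloor\sqrt{t_j}\rfloor,\qquad d_j=\lceil192\,\sigma(t_j)\rceil,\qquad \ell_j=\lceil\log(j^2t_j)\rceil .$$
In batch $j$ there are $d_j$ *slots*. Each slot is empty when first opened.

> **Algorithm 1: SWAB.** In each batch $j\ge j_0$:
>
> **I.** Test the witness in every occupied slot.
>
> **II.** Advance the repair of every slot that was empty at the start of the batch.
>
> **III.** Using earlier batches, try to certify an arm as $a_{j+3}$.
>
> **IV.** If this fails, start $\mathrm{SELECT}(\ell_{j+3})$, whose output will be $a_{j+3}$. Advance every running call by one round.
>
> **V.** Give all remaining pulls to $a_j$.

We set $a_j=1$ for $j<j_0+3$, and pull only the leader before batch $j_0$. If $\pi$ is not anytime, Steps I–III are omitted and SELECT is always called.

### 3.2 Detailed Design

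**Step I (test).** A *witness* is a copy of $\pi$ with its own seed and $K$ tapes, together with a *size* $n$. Creating it reveals the first $n$ entries of each tape. To test it in batch $j$, reveal the first $H_j$ entries of its tape for $a_j$. It *passes* if, in its first $H_j$ steps, it pulls each arm other than $a_j$ at most $n$ times. The revealed entries decide this. A witness that fails is discarded.

**Purpose.** A test pulls only the leader, so it is free when the leader is optimal. An old witness thus gives ever stronger evidence at no further cost.

**Step II (repair).** An empty slot with no repair in progress starts one. A repair started in batch $k$ has stages $v=1,\dots,\log^*k$, one per batch. Stage $v$ creates and tests $n$ fresh witnesses of size $n$, where $n=\min\{\mathrm{tow}(v),k\}$. As soon as some witness passes, one such witness is kept and the repair ends. If the last stage fails, the repair ends and the slot stays empty.

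**Purpose.** Under bounded regret, a stage of size $n$ fails with probability $e^{-\omega(n)}$. This pays for a next stage of size $2^n$.

**Step III (certify).** Let $j^-=j-4-s_j$ and $J_j=\{j^-,\dots,j-4\}$. Arm $a$ is *certified* for batch $j$ if $j^-\ge j_0$, arm $a$ led every batch in $J_j$, and each of the first $d_{j^-}$ slots had a passing test in some batch of $J_j$.

**Purpose.** The evidence must outlast a whole repair, since the grid does not wait for it. This is why the number of slots is proportional to the stretch.

**Step IV (select).** Define
$$h_n=\lceil n^{1/4}\rceil+2,\qquad w_n=\log h_n-2\log\log h_n>0,\qquad W_m=\sum_{n\le m}w_n .$$
Given $\ell\ge1$, let $m=m(\ell)$ be the least positive integer with $W_m\ge\ell+(2K+1)m$, and put $h=h_m$. Since $W_m\sim\frac m4\log m$,
$$W_{m(\ell)}\sim\ell,\qquad m(\ell)\sim4\ell/\log\ell.\tag{1}$$
Each arm has a pilot tape, a voting tape and a duel tape. These are shared by all calls. $\mathrm{SELECT}(\ell)$ takes three rounds, one per batch.

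1. *Pilot.* Reveal the first $h^4$ entries of each pilot tape, and cut them into $h^3$ blocks of length $h$. For each $n\le m$, simulate $\pi_{h_n}$ once per block, with independent seeds. Let $\hat N_{i,n}$ be its average number of pulls of arm $i$.
2. *Vote.* Reveal the first $b_i=\lceil\sum_{n\le m}\hat N_{i,n}\rceil+2m$ entries of voting tape $i$. Run $\pi_{h_1},\dots,\pi_{h_m}$ in succession with independent seeds, each reading on from where the previous run stopped. Run $n$ casts a vote of weight $w_n$ for its most played arm. Let $S$ be the set of arms with total weight at least $2m$, which is nonempty since $W_m\ge2Km$. If the revealed entries run out, set $S=[K]$ instead.
3. *Duel.* For each arm in $S$, reveal the first $\ell^2$ entries of its duel tape, and take the median of $\ell$ block means with block length $\ell$. Output the arm with the largest median.

**Purpose.** A run of length $h$ costs about $c(\pi,\nu)\log h$ and errs with probability $h^{-1+o(1)}$. Short runs therefore buy confidence at the same price as long ones. Their total demand for samples is predictable, so it can be met in one batch.

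**Step V (exploit).** Steps I–IV request $O(d_jj(j+H_j)+\ell_{j+3}^2)=o(t_j)$ pulls, while batch $j$ has at least $t_j/2$. We choose $j_0\ge2$, depending only on $K$ and the grid, so that the requests always fit.

## 4 Main Results

### 4.1 Upper Bound

For a function $\beta$ with $2^{1/\log^*t}\le\beta(t)\le2$, define the grid $\mathcal T[\beta]$ by
$$t_1=2,\qquad t_{j+1}=\max\{2t_j,\lfloor t_j^{\beta(t_j)}\rfloor\}.$$
For a rate $r$, let $\mathcal T_r$ be this grid with $\beta(t)=r(t)^{1/\log^*t}$. Call a grid *fine* if $\log t_{j+1}/\log t_j\to1$.

**Theorem 1** (Batch Complexity). *For every rate $r$, the grid $\mathcal T_r$ is regular, has $\sigma(T)=O(r(T))$, and satisfies*
$$B(T)=(1+o(1))\frac{\log\log T\cdot\log^*T}{\log r(T)}.$$
*It is fine when $r\equiv2$. Moreover, for every $g(T)\to\infty$ there is a fine regular grid with $B(T)=O(g(T)\log\log T)$.*

**Theorem 2** (Regret). *Run SWAB on a regular grid, with any base algorithm $\pi$ and any instance $\nu$.*

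*(a) If $\pi$ is anytime, $\nu$ has a unique best arm, and $\pi$ has bounded regret on $\nu$, then $R_T=O(\sigma(T))$.*

*(b) If the grid is fine, then $\limsup_TR_T/\log T\le c(\pi,\nu)$.*

With $r\equiv2$, one algorithm on one grid preserves both bounded regret and the logarithmic constant. It is not told which case holds.

**Comparison with Previous Work.** Taking BABA as the base algorithm, part (b) replaces its factor $\mathrm{ilog}^\alpha T$ by any diverging function. By the lower bound of Jin et al. (2021), a constant would not do. Part (b) needs only integrable rewards and allows ties. For example, it gives an anytime, static-grid version of the fixed-horizon instance-optimal algorithm of Dong & Ma (2022), with the same constant.

### 4.2 Lower Bound

**Theorem 3** (Static Grids). *There is a class $\mathcal M$ of two-armed instances, with bounded rewards and unique best arms, on which one anytime sequential algorithm has bounded regret on every instance, and for which the following holds.*

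*Let $r$ be a rate. For each $T$, let $\mathcal A_T$ be an algorithm on a static grid, where both may depend on $T$. If $R_T(\mathcal A_T)=O(r(T))$ on every instance of $\mathcal M$, then for some constant $C\ge1$,*
$$B(T)\ge(1-o(1))\frac{\log\log T\cdot\log^*T}{\log(C\,r(T))}.$$
*Moreover, if an anytime algorithm on a static grid has bounded regret on every instance of $\mathcal M$, then the grid has bounded stretch.*

Theorems 1–3 match up to a constant factor for bounded $r$, and up to $1+o(1)$ for diverging $r$. They also show that **a regular grid preserves bounded regret in the sense of Theorem 2(a) if and only if its stretch is bounded.** The example in the introduction follows by taking $r(T)=2^{1+\gamma(\log^*T-1)}$, with $\gamma=1/b$ for the upper bound and $0<\gamma<1/b$ for the lower bound.

The next result shows that the factor $\log^*T$ comes from fixing the grid in advance. Its first half is an elementary simulation, included for comparison.

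**Theorem 4** (Adaptive Grids). *Every anytime $\pi$ can be turned into an anytime algorithm on an adaptive grid that, on every instance as in Theorem 2(a), has bounded regret and $\mathbb E B(T)\le\log_2\log_2T+O(1)$. Conversely, if algorithms $\mathcal A_T$ on adaptive grids have bounded regret on every instance of $\mathcal M$, then $\mathbb E B(T)=\Omega(\log\log T)$ on some instance of $\mathcal M$.*

## 5 Theoretical Analysis

This section proves Theorems 1 and 2. Theorems 3 and 4 are proved in Appendices A and B.

### 5.1 Analysis of Batch Complexity

*Proof of Theorem 1.* On $\mathcal T[\beta]$ we have $t_{j+1}=\lfloor t_j^{\beta(t_j)}\rfloor$ for large $j$. Hence
$$\log\log t_{j+1}-\log\log t_j\sim\log\beta(t_j)\ge(\log2)/s_j.\tag{2}$$
So $B(T)=O(\log\log T\cdot\log^*T)$, and the grid is regular.

Now consider $\mathcal T_r$ and put $s=\log^*T$. By the bound just proved, $B(\log_2T)=o(\log\log T)$. On $[\log_2T,T]$, the function $\log^*$ takes only the values $s-1$ and $s$. Also $\log\phi(s-1)\sim\log\phi(s)$, whether $\phi$ converges or diverges. Every increment (2) in this range is therefore $(1+o(1))\log r(T)/s$, which gives the formula for $B(T)$.

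For large $j$ and $j\le k<j+s_j$, we have $t_k\le t_j^{2^{s_j}}\le2^{t_j}$, so $s_k\in\{s_j,s_j+1\}$. Thus
$$\sigma_j\le\prod_{k=j}^{j+s_j-1}\beta(t_k)\le\phi(s_j+1)\le2r(t_j),$$
and $\sigma(T)=O(r(T))$. If $r\equiv2$, then $\beta\to1$ and the grid is fine.

For the last claim, we may assume that $g$ is nondecreasing and $1\le g\le\log^*$. Take $\beta=2^{1/g}$ and apply (2). ∎

### 5.2 Analysis of Regret

On a regular grid, $\log t_j=O(2^j)$ and $j=O((\log\log t_j)^2)$. In particular, $t_j$ grows faster than any exponential in $j$, and $s_j\le\log^*j+O(1)$. Since $\sigma_j\le2^{s_j}$, for large $j$ we have
$$d_j\le j,\qquad j^--\log^*j\ge j/2,\qquad \ell_j^2=O(4^j).\tag{3}$$
For large $j$ we also have $t_j\le t_{j^-}^{\,j}\le2^{t_{j^-}}$. Hence $s_j\le s_{j^-}+1$ and $j\le j^-+s_{j^-}+5$, which gives
$$\log t_j\le32\,\sigma_{j^-}\log t_{j^-}.\tag{4}$$

*Proof of Theorem 2.* We may assume that $c:=c(\pi,\nu)$ is finite. In part (a) it is zero. Every pull is a pull of the leader, a pull requested by SELECT, or a pull that creates a witness. By Lemma 2 below, leader pulls cost at most $\sum_jt_j\cdot O(1/(j^2t_j))=O(1)$ over all time.

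(a) By Lemma 3, all calls of SELECT together cost $O(1)$. By Lemma 4, each slot costs $O(1)$. By time $T$ there are $d_{B(T)}=O(\sigma(T))$ slots.

(b) Let $j=B(T)$. By (3), creating witnesses takes $O(j^4)=o(\log T)$ pulls up to time $T$. All calls started so far have level at most $\ell_{j+3}$, and $\ell_{j+3}\sim\log T$ on a fine grid. By Lemma 1, they cost at most $(c+o(1))\log T$. ∎

The four lemmas assume $c<\infty$.

**Lemma 1.** *$\mathrm{SELECT}(\ell)$ outputs a suboptimal arm with probability $O(e^{-\ell})$. The expected regret of revealing every entry used by any of $\mathrm{SELECT}(1),\dots,\mathrm{SELECT}(\ell)$ is at most $(c+o(1))\ell$.*

*Proof.* Consider the $m$ voting runs on the infinite tapes. They are independent. Let $N_{i,n}$ be the number of pulls of arm $i$ in run $n$, and let $X$ be the total weight cast for suboptimal arms.

Run $n$ votes for a suboptimal arm with probability at most $K\rho(h_n)/(\Delta_{\min}h_n)=o(e^{-w_n})$. So all but finitely many runs contribute a factor of at most $e$ to $\mathbb Ee^X$. Markov's inequality gives, with a constant independent of $m$ and $x$,
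$$\mathbb P(X\ge x)=O(e^{m-x}).\tag{5}$$

*Error.* If $S$ contains no optimal arm, then $X\ge W_m-2Km\ge\ell+m$. By (5), this has probability $O(e^{-\ell})$.

Let $\eta_\ell$ be the largest probability, over the arms, that a mean of $\ell$ rewards is off by at least $\Delta_{\min}/2$. The weak law of large numbers gives $\eta_\ell\to0$. Some median is off by that much with probability at most $K2^\ell\eta_\ell^{\ell/2}=O(e^{-\ell})$. Outside these two events, the output is optimal.

*Cost.* Call level $\ell$ *typical* if $X<2m$ and, for all $i$ and all $n\le m$,
$$|\hat N_{i,n}-\mathbb EN_{i,n}|\le1,\qquad \sum_{n'\le m}(N_{i,n'}-\mathbb EN_{i,n'})\le m.$$
By Hoeffding's inequality and (5), a level is atypical with probability at most
$$2Kme^{-2h}+Ke^{-2m/h^2}+O(e^{-m}).$$
This decays faster than any power of $\ell$. A call uses $O(\ell^2)$ entries, so all atypical levels together cost $O(1)$ in expectation.

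At a typical level, the voting entries do not run out and $S$ contains only optimal arms. For a suboptimal arm $i$, the call then uses a pilot prefix of length $h_m^4=O(m)$, a voting prefix of length at most $\sum_{n\le m}\mathbb EN_{i,n}+3m+1$, and no duel entries.

These bounds are deterministic and nondecreasing in $\ell$, and the tapes are shared. All typical levels up to $\ell$ therefore cost at most
$$\sum_{n\le m}\rho(h_n)+O(m)\le(c+o(1))W_m+O(m)=(c+o(1))\ell,$$
by $w_n\sim\log h_n$ and (1). ∎

**Lemma 2.** *The leader $a_j$ is suboptimal with probability $O(1/(j^2t_j))$.*

*Proof.* Lemma 1 gives this bound for the output of $\mathrm{SELECT}(\ell_j)$. It remains to consider a suboptimal arm certified for batch $j$, where $j$ is large.

Index the potential witnesses in advance by slot, starting batch of the repair, stage and position. A slot has at most $j^3$ potential witnesses from repairs started by batch $j$, each of size at most $j$.

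Call a slot *misleading* if, for some $k\in J_j$, one of these witnesses makes at least $H_k/2$ suboptimal pulls in its first $H_k$ steps. This event depends only on the slot's own tapes and seeds. By Markov's inequality and $\rho(h)=O(\log h)$, its probability is at most
$$j^4\max_{k\in J_j}\frac{2\rho(H_k)}{\Delta_{\min}H_k}\le t_{j^-}^{-1/3}.$$

A witness that passes in batch $k\in J_j$ pulls the leader at least $H_k-Kj\ge H_k/2$ times. So a false certificate requires all of the first $d_{j^-}$ slots to be misleading. By independence and (4), this has probability at most $t_{j^-}^{-64\sigma_{j^-}}\le t_j^{-2}$. ∎

For the last two lemmas, assume the hypotheses of Theorem 2(a). Let $N$ be the total number of suboptimal pulls in an infinite run of $\pi$, so that $\bar n:=\mathbb EN<\infty$.

Call a witness of size $n$ *good* if its own run has $N\le n$. It fails to be good with probability at most $\bar n/n$. Because the best arm is unique, a good witness passes whenever the leader is optimal.

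Let $\mathcal E_k$ be the event that all leaders from batch $k$ onward are optimal. Lemma 2 gives $\mathbb P(\mathcal E_k^c)=O(1/t_k)$.

**Lemma 3.** *The expected total number of pulls requested by SELECT is finite.*

*Proof.* Let $j$ be large. Suppose that $\mathcal E_{j^-}$ holds but no arm is certified for batch $j$. Then one of the first $d_{j^-}$ slots has no passing test in the $s_j+1$ batches of $J_j$.

A repair started in batch $k\le j$ lasts at most $\log^*k\le s_j$ batches. So the last stage of some repair of this slot was run during $J_j$ and failed. By (3), that repair started in a batch $k\ge j/2$. None of the $k$ witnesses in its last stage is good. Hence
$$\mathbb P(\text{SELECT is called for batch }j)\le O(1/t_{j^-})+j\sum_{k\ge j/2}(\bar n/k)^k .$$
This decays faster than any exponential in $j$, while the call requests $O(4^j)$ pulls. ∎

**Lemma 4.** *The expected number of pulls ever spent on creating witnesses for one slot is bounded, uniformly over slots.*

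*Proof.* Let $\mathcal F_k$ be the event that the slot starts a repair in batch $k$. It is independent of the potential witnesses of that repair.

*Cost of one repair.* On $\mathcal E_k$, stage $v+1$ is reached only if stage $v$ has no good witness. The repair then takes at most
$$Z_k=K\Big(4+\sum_{1\le v<\log^*k}4^{\mathrm{tow}(v)}\,\mathbb 1\{\text{stage }v\text{ has no good witness}\}\Big)$$
creation pulls. We have
$$\mathbb EZ_k\le z:=K\Big(4+\sum_{n\ge1}(4\bar n/n)^n\Big)<\infty.$$
In any case, the repair takes at most $Kk^3$ creation pulls. The expected total for the slot is therefore at most
$$z\sum_k\mathbb P(\mathcal F_k)+\sum_kO(k^3/t_k).$$

*Number of repairs.* Fix $v_0\ge1$ with $\mathrm{tow}(v_0)\ge4\bar n$. For the repair indexed by $k$, let $\mathcal G_k$ be the event that stage $v_0$ contains a good witness and that no witness in stages $1,\dots,v_0$ makes a suboptimal pull after step $H_k$.

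These stages contain a bounded number of witnesses, and each has $N<\infty$ almost surely. So $\mathbb P(\mathcal G_k)\ge1/2$ for all $k\ge k_0$, where $k_0$ does not depend on the slot.

On $\mathcal F_k\cap\mathcal G_k\cap\mathcal E_k$, the repair succeeds by stage $v_0$. The kept witness passed at a horizon of at least $H_k$ and makes no later suboptimal pull. It therefore passes every future test, and this repair is the slot's last. These events are thus disjoint as $k$ varies, and
$$\frac12\sum_{k\ge k_0}\mathbb P(\mathcal F_k)\le\sum_{k\ge k_0}\mathbb P(\mathcal F_k\cap\mathcal G_k)\le1+\sum_k\mathbb P(\mathcal E_k^c)<\infty.\qquad∎$$

## 6 Conclusion

A static grid that preserves bounded regret in every model must contain $\log^*t$ points between $t$ and some fixed power of $t$. Among regular grids, this is also sufficient. The sparsest such grids have $\Theta(\log\log T\cdot\log^*T)$ batches, and they can be chosen to preserve logarithmic constants too.

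The results are asymptotic, and $\log^*T\le5$ at any practical horizon, so we report no experiments. The lower bound concerns the worst model class, and particular classes may need fewer batches. We leave open whether Theorem 2(a) extends to tied best arms.

## A Proof of the Lower Bound

### A.1 The Class $\mathcal M$

Each pull returns a reward and an independent *label* in $\{*,0,1,2,\dots\}$. Arm 1 always pays $1/4$. For label distributions $P$ and $Q$, the class contains two types of instance.

- $\nu(P,Q)$: arm 2 pays $0$. The labels of arms 1 and 2 have laws $P$ and $Q$. We require $Q(x^*)>0=P(x^*)$ for some label $x^*$.
- $\lambda(P)$: arm 2 pays Bernoulli$(1/2)$. Both arms have label law $P$.

Arm 1 is best in the first type and arm 2 in the second. The gap is always $1/4$. The labels can also be encoded in low-order digits of the rewards, so side observations are only a convenience.

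The sequential algorithm repeats the following round. Pull arm 2 twice. If a reward of 1 appears, play arm 2 forever. Otherwise, if both labels equal some $x$, play arm 1 until it shows $x$.

On $\nu(P,Q)$, each round lasts forever with probability at least $Q(x^*)^2$. So arm 2 is pulled at most $2/Q(x^*)^2$ times in expectation. On $\lambda(P)$, the expected number of rounds is $4/3$, and each round has at most $\sum_{x:P(x)>0}P(x)^2/P(x)=1$ expected pulls of arm 1. The regret is bounded on every instance.

### A.2 Every Window Needs $\log^*$ Batches

Write $s=\log^*T$ and $\bar r=\lceil r(T)\rceil\le2^s$.

**Lemma 5.** *Suppose that $R_T(\mathcal A_T)=O(r(T))$ on every instance of $\mathcal M$, with static grids. Then there is a positive integer $C$ with the following property. For all large $T$ and every integer $\tau\ge\log_2T$ with $\tau^{C\bar r}\le T$, the grid of $\mathcal A_T$ has at least $s-\sqrt s$ points in $(\tau,\tau^{C\bar r}]$.*

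The idea is to let the useful labels from arm 2 stop at time $\tau$. To keep its regret small, the algorithm can increase its sampling of arm 2 by at most one exponential per batch. With too few batches, it cannot collect enough new samples before its old evidence expires.

*Proof.* Suppose not. Then for every $C$ there are arbitrarily large $T$ for which some such window has fewer than $s-\sqrt s$ grid points. Call this window *sparse*. We build two fixed instances by diagonalization.

**Construction.** For $x=1,2,\dots$ we choose a horizon $T_x$, a time $\tau_x$, and a mass $p_x=1/(8\tau_x)$. Let $P_x$ put masses $p_1,\dots,p_{x-1}$ on the labels $1,\dots,x-1$, and the rest on label $0$.

The instance $\nu(P_x,\delta_x)$ belongs to $\mathcal M$. By Markov's inequality, there is a positive integer $c_x$ such that on this instance, for all large $T$,
$$\mathbb P(\mathcal A_T\text{ pulls arm 2 more than }k\text{ times})\le\tfrac14,\qquad k:=c_x\bar r.\tag{6}$$
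Take $C=4c_x$, and choose a large $T_x$ with a sparse window $(\tau_x,\tau_x^{4k}]$. We require $\tau_x\ge\max\{16,2\tau_{x-1}\}$, with $\tau_0=0$. Every further condition on the size of $T_x$ below depends only on $x$ and $c_x$.

Let $P(x)=p_x$ for all $x\ge1$, with the remaining mass on $0$. Then $P(0)\ge1/2$ and $P(*)=0$. Let $Q(*)=Q(0)=1/4$, and $Q(x)=2^{-x-1}$ for $x\ge1$. Put
$$\nu=\nu(P,Q),\qquad\lambda=\lambda(P).$$
We claim that, for every $x$, the algorithm $\mathcal A_{T_x}$ makes at least $x\,r(T_x)$ expected suboptimal pulls on $\nu$ or on $\lambda$. One of the two instances then does so for infinitely many $x$, contradicting the hypothesis.

Fix $x$, and write $T=T_x$, $r=r(T)$, $\tau=\tau_x$ and $\tau'=\tau^{4k}$.

**A scripted environment.** Let $\mathbb S$ be the law of the interaction with the following environment. Arm 1 has label law $P$. Arm 2 always pays $0$, with label $x$ up to time $\tau$ and label $0$ afterwards. Let $M$ be the number of pulls of arm 2 up to time $\tau$.

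The total variation distance between $P$ and $P_x$ is $\sum_{y\ge x}p_y\le1/(4\tau)$. So up to time $\tau$, the law $\mathbb S$ is within total variation $1/4$ of the law under $\nu(P_x,\delta_x)$. By (6),
$$\mathbb S(M\le k)\ge\tfrac12.\tag{7}$$

Let $\tau=u_0<u_1<\dots<u_q=\tau'$, where the intermediate times are the grid points in $(\tau,\tau')$. Then $q\le s-\sqrt s+1$. Let $Y_v$ be the number of pulls of arm 2 in $(\tau,u_v]$. Because of batching, $Y_{v+1}$ is determined by the seed and the history up to $u_v$.

Given the seed, compare the probabilities of each scripted history. For every nonnegative function $f$ of the seed and the history up to $u_v$, this gives
$$\mathbb E_\nu f\ge\mathbb E_{\mathbb S}\big[f\,2^{-(x+1)M}\,4^{-Y_v}\big],\qquad
\mathbb E_\lambda f\ge\mathbb E_{\mathbb S}\big[f\,(16\tau)^{-M}\,4^{-Y_v}\big].\tag{8}$$

**Small regret on $\nu$ limits exploration.** Suppose that on $\nu$, arm 2 is pulled at most $xr$ times in expectation. The first inequality in (8), with $f=Y_{v+1}$, gives
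$$\mathbb E_{\mathbb S}\big[Y_{v+1}4^{-Y_v}\,\mathbb 1\{M\le k\}\big]\le xr\,2^{(x+1)k}.$$
Set $a=4qxr\,2^{(x+1)k}$. By (7), Markov's inequality and a union bound, the event
$$\mathcal H=\{M\le k\ \text{ and }\ Y_{v+1}\le a\,4^{Y_v}\text{ for all }0\le v<q\}$$
has $\mathbb S(\mathcal H)\ge1/4$.

On $\mathcal H$, the numbers $z_v=4(Y_v+a)$ satisfy $z_{v+1}\le8a\,4^{Y_v}\le2^{z_v}$. Since $k\le c_x2^s$, we have $z_0=4a\le2^{2^{2s}}$ for large $T$. Hence, for large $T$,
$$\log^*z_q\le q+\log^*(2s)+2\le s-3 .$$
It follows that, on $\mathcal H$,
$$4^{Y_q}\le2^{z_q}\le\mathrm{tow}(s-2)<\log_2T\le\tau.$$

**Limited exploration is costly on $\lambda$.** On $\mathcal H$, arm 1 is pulled at least $\tau'-2\tau\ge\tau'/2$ times by time $\tau'$. Apply the second inequality in (8) with $v=q$, and use $\tau\ge16$. The expected number of pulls of arm 1 on $\lambda$ is at least
$$\frac14\cdot\frac{\tau^{4k}}2\cdot(16\tau)^{-k}\cdot\frac1\tau\ \ge\ \frac\tau8 .$$
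Since $\tau>\mathrm{tow}(s-2)$ and $r\le2^s$, this exceeds $xr$ for large $T$. This proves the claim. ∎

*Proof of Theorem 3.* Start at $\lceil\log_2T\rceil$ and repeatedly raise to the power $C\bar r$. This produces $(1-o(1))\log\log T/\log(C\bar r)$ disjoint windows below $T$. By Lemma 5, each has at least $(1-o(1))\log^*T$ grid points. Since $\bar r\le2r(T)$, the bound on $B(T)$ follows.

For an anytime algorithm with bounded regret, apply Lemma 5 with $r\equiv2$ and $T=t_j^{4C^2}$. For large $j$, each of the windows $(t_j,t_j^{2C}]$ and $(t_j^{2C},T]$ has at least $s_j/2$ grid points. Thus $t_{j+s_j}\le T$, and $\sigma_j\le4C^2$. ∎

## B Proof of Theorem 4

**Upper bound.** Keep five independent copies of $\pi$ on their own tapes, and put $L_v=2^{2^v}$. First run each copy for $L_0$ steps, with one pull per batch.

At the start of epoch $v\ge0$, each copy has run for $L_v$ steps and votes for its most played arm. Let $a$ be the plurality winner. In one batch, reveal $L_{v+1}$ new entries of every copy's tape for $a$. Then continue each copy to step $L_{v+1}$, obtaining every missing entry in a batch of length one.

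In epochs where $a$ is optimal, each short batch is a suboptimal pull of some copy. There are at most $5\bar n$ of these in expectation over all time.

If $a$ is suboptimal, then at least three copies have $N\ge L_v/2$. This has probability at most $10(2\bar n/L_v)^3$. The epoch has at most $10L_v^2$ pulls, so all such epochs together contribute $O(1)$ expected regret and $O(1)$ expected batches. Finally, at most $\log_2\log_2T+O(1)$ epochs begin by time $T$.

**Lower bound.** Suppose that $\liminf_T\mathbb EB(T)/\log\log T=0$ on every instance of $\mathcal M$. Repeat the construction of Lemma 5 with $r\equiv2$, changing only the choice of window.

At stage $x$, the number $k$ does not depend on $T$. So $[\log_2T,T]$ contains $\Theta(\log\log T)$ disjoint windows of the form $(\tau,\tau^{4k}]$. For some arbitrarily large $T$, one of them contains a batch end with probability at most $1/4$ under $\nu(P_x,\delta_x)$. Choose this window.

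Consider the event that no batch ends in the window and that arm 2 is pulled at most $k$ times by time $\tau^{4k}$. It is determined by the seed and the history up to $\tau$. By (6), its probability under $\nu(P_x,\delta_x)$ is at least $1/2$. Its probability is therefore at least $1/4$ under $\mathbb S$, and at least $(16\tau)^{-k}/4$ under $\lambda$, by the comparison (8) at time $\tau$.

On this event, arm 1 is pulled at least $\tau^{4k}/2$ times. So $\mathcal A_{T_x}$ makes at least $\tau_x/8$ expected suboptimal pulls on the fixed instance $\lambda$. Since $\tau_x\to\infty$, the regret on $\lambda$ is unbounded, a contradiction. ∎
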